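# A two-sided maximal inequality for continuous martingales and exact rates of M-estimation in a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supremum of a family of continuous martingales is compared, from both sides and with leading constant one, with that of a Gaussian process. The random quadratic variations need only be close to the Gaussian ones pair by pair, and only at the terminal time. The error depends on covering numbers through their logarithms. We also locate the error of a general M-estimator to first order without convexity, and replace Nishiyama's entropy condition for its rate of convergence by a necessary and sufficient one.

*Keywords and phrases.* Martingale, maximal inequality, Gaussian comparison, rate of convergence, M-estimator.

## 1 Introduction and preliminaries

Suppose that we observe
$$dY^n_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],$$
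with $f\in L^2[0,1]$ and $W$ a Wiener process. Given $\alpha:\Theta\to L^2[0,1]$ and $\beta:\Theta\to\mathbb R$, a maximizer $\theta_0$ of $M(\theta)=\langle\alpha(\theta),f\rangle+\beta(\theta)$ is estimated by maximizing
$$M^n(\theta)=\int_0^1\alpha(t;\theta)\,dY^n_t+\beta(\theta).$$

Nishiyama (1999, Theorem 3.1) bounded the rate of this estimator by means of a local entropy integral. His tool, Theorem 2.3 of that paper, concerns continuous local martingales $X^\psi$ that start at zero and are indexed by a totally bounded metric space $(\Psi,\rho)$. Write
$$\|X\|_{\rho,\tau}=\sup_{\psi\ne\phi}\frac{\langle X^\psi-X^\phi\rangle_\tau^{1/2}}{\rho(\psi,\phi)},\qquad J(\eta)=\int_0^\eta\sqrt{\log[1+N(\Psi,\rho;u)]}\,du,$$
where $N(\Psi,\rho;u)$ is the covering number. For every finite stopping time $\tau$ and all $\eta,\kappa>0$, he proved
$$E\sup_{t\le\tau}\sup_{\rho(\psi,\phi)\le\eta}|X^\psi_t-X^\phi_t|\,\mathbf 1_{\{\|X\|_{\rho,\tau}\le\kappa\}}\le C\kappa J(\eta).\tag{1}$$

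Both results are upper bounds with unspecified constants. We give two-sided forms of both.

* Theorem 2.2 replaces the entropy integral in (1), apart from its finest scales, by the corresponding Gaussian supremum with constant one. It also bounds the supremum from below and approximates its law.
* Theorem 3.1 places $M(\theta_0)-M(\hat\theta_n)$ near an explicit deterministic interval, for each $n$, for arbitrary $\Theta$, and for white or martingale noise.
* Theorem 3.4 shows that, under mild regularity, a rate holds if and only if a local majorizing measure condition holds.

Let us describe earlier work on (1). Van der Vaart and van Zanten (2005) replaced entropy by majorizing measures. Block, Dagan and Rakhlin (2021) allowed path-dependent metrics for dyadic martingales, and Cox and van Winden (2024) obtained moment bounds of sharp order. These too are upper bounds up to constants.

Two-sided comparisons are known for Gaussian vectors in $\mathbb R^N$. If the covariances differ entrywise by at most $\varepsilon$, the expected maxima differ by $O(\sqrt{\varepsilon\log N})$ (Chatterjee (2005); see Chernozhukov, Chetverikov and Kato (2015) for distributions). Nourdin, Peccati and Viens (2014) extend such comparisons to Wiener functionals, using a Malliavin kernel that is in general different from the bracket.

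The high-dimensional martingale approximations known to us require more than entrywise control of the terminal bracket. They use the semidefinite order or the operator norm (Belloni and Oliveira (2018); Cattaneo, Masini and Underwood (2025)), or conditions on the individual conditional covariances (Kojevnikov and Song (2022)). Passing from entries to the operator norm can cost a factor $N$. Proposition 2.4, the main new step here, reduces this cost to a power of $\log N$. We do not know whether the power obtained is optimal.

For M-estimation, Chatterjee (2014) located the error of least squares on a convex set. Van de Geer and Wainwright (2017) treated other estimators under convexity or a second-order margin condition. We avoid such conditions by varying the sample size slightly, a device familiar in statistical mechanics from Griffiths (1964). Our converse is a local, in-probability relative of the identities of Pathak and Zhivotovskiy (2026) and Zadik (2026), which express a Gaussian width through least squares errors at all noise levels.

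Section 2 contains the maximal inequality, Section 3 the results on M-estimators, and Section 4 two examples. A derivative estimate is proved in the Appendix.

We end with some conventions. Filtrations are right-continuous. Index sets are countable; separable families reduce to this case. The letter $C$ denotes a universal constant unless it carries a subscript. For a matrix $D$ we put $|D|=\max_{i,j}|D_{ij}|$. We use Gaussian concentration in the following form. If $G$ is a bounded centered Gaussian process with variances at most $\sigma^2$, and $m$ is deterministic and bounded above, then $Z=\sup(G+m)$ satisfies
$$\operatorname{Var}Z\le\sigma^2,\qquad P(Z-EZ>x)\le e^{-x^2/2\sigma^2}\quad(x>0).\tag{2}$$

## 2 Two-sided maximal inequality for continuous martingales

Let $X$, $\tau$ and $(\Psi,\rho)$ be as in (1), with $J$ finite. Let $G=\{G^\psi\}$ be a centered Gaussian process, and put $d_G(\psi,\phi)^2=E(G^\psi-G^\phi)^2$.

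**Definition 2.1** *The quadratic discrepancy between $X$ and $G$ at time $\tau$ is*
$$[X:G]_\tau=\sup_{\psi,\phi\in\Psi}\left|\langle X^\psi-X^\phi\rangle_\tau-d_G(\psi,\phi)^2\right|.$$

For a non-empty set $T\subset\Psi\times\Psi$ and a function $m:T\to\mathbb R$ that is bounded above, put
$$S(x)=\sup_{(\psi,\phi)\in T}\{x^\psi-x^\phi+m(\psi,\phi)\},\qquad \sigma_T=\sup_T d_G .$$
With $H(\delta)=\log N(\Psi,\rho;\delta)$, define
$$\mathcal E(\kappa,\varepsilon)=\inf_{\delta>0}\left\{\kappa J(\delta)+\sqrt\varepsilon\,H(\delta)\sqrt{H(\delta)+\log\left(1+\kappa^2\operatorname{diam}(\Psi)^2/\varepsilon\right)}\right\}.$$

**Theorem 2.2** *Let $\kappa,\varepsilon>0$, suppose that $d_G\le\kappa\rho$, and set*
$$B=\{\|X\|_{\rho,\tau}\le\kappa,\ [X:G]_\tau\le\varepsilon\}.$$

(i) *For every non-negative 1-Lipschitz function $g$,*
$$E\,g(S(X_\tau))\mathbf 1_B\le E\,g(S(G))+C\,\mathcal E(\kappa,\varepsilon).$$
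*If $P(B)=1$, then $|E\,g(S(X_\tau))-E\,g(S(G))|\le C\,\mathcal E(\kappa,\varepsilon)$ for every 1-Lipschitz $g$.*

(ii) *Uniformly in time,*
$$E\Big(\sup_{t\le\tau}S(X_t)-ES(G)\Big)_+\mathbf 1_B\le3\sigma_T+C\,\mathcal E(\kappa,\varepsilon).$$

To compare this with (1), take $T=\{\rho\le\eta\}$ and $m=0$. Then
$$E\sup_{t\le\tau}\sup_{\rho(\psi,\phi)\le\eta}|X_t^\psi-X_t^\phi|\mathbf 1_B\le E\sup_{\rho(\psi,\phi)\le\eta}|G^\psi-G^\phi|+3\kappa\eta+C\,\mathcal E(\kappa,\varepsilon).$$
When $P(B)=1$, the left side is also at least the Gaussian term minus $C\,\mathcal E(\kappa,\varepsilon)$.

The error $\mathcal E(\kappa,\varepsilon)$ never exceeds $\kappa J(\operatorname{diam}\Psi)$, and it tends to zero with $\varepsilon$. If $H(\delta)=O(\delta^{-v})$ with $0<v<2$, the choice $\delta=\varepsilon^{1/(2+2v)}$ gives
$$\mathcal E(\kappa,\varepsilon)=O\big(\varepsilon^{(2-v)/(4+4v)}\big).\tag{3}$$
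An argument that loses a power of the covering number would give only a power of $1/\log(1/\varepsilon)$ here.

*Remark.* The one-sided bound $\langle X^\psi-X^\phi\rangle_\tau\le d_G(\psi,\phi)^2$ is not enough for constant one. Take $\Psi=\{1,\dots,N\}^L$ and run $L$ stages of unit length. Stage $l$ uses $N$ new independent Wiener processes, and $w_l$ is the index of the one that ends highest. During stage $l$, let $X^\psi$ follow the increments of process number $\psi_l$ if $\psi_j=w_j$ for all $j<l$, and let it stay constant otherwise.

Every difference then has bracket at most $L+1$, while $EX^w_L\sim L\sqrt{2\log N}$ as $N\to\infty$. Independent Gaussian variables with $d_G^2=L+1$ have expected maximum at most $\sqrt{L(L+1)\log N}$. The ratio of these two quantities approaches $\sqrt2$ for large $L$.

The fine scales in Theorem 2.2 will be handled by (1). For the coarse scales we need two finite-dimensional results. Given $m\in\mathbb R^N$ and $b>0$, put
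$$S_0(x)=\max_i(x_i+m_i),\qquad S_b(x)=b\log\sum_i e^{(x_i+m_i)/b},$$
so that $0\le S_b-S_0\le b\log N$. For smooth $h$, put
$$|h|_j=\sup_x\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}h(x)|.$$

**Lemma 2.3** *For every 1-Lipschitz $g$ there is a smooth $h$ such that $\sup|h-g\circ S_b|\le b$ and $|h|_j\le b\,j!\,(4/b)^j$ for all $j\ge1$.*

The proof is given in the Appendix.

**Proposition 2.4** *Let $X$ be an $\mathbb R^N$-valued continuous local martingale with $X_0=0$ and bracket matrix $A$, and let $\tau$ be a finite stopping time. Let $G$ be a centered Gaussian vector with covariance $\Sigma$. Put $\sigma^2=\max_i\Sigma_{ii}$ and, for $\varepsilon>0$,*
$$k=\left\lceil\log_2\{4N(1+\sigma^2/\varepsilon)\}\right\rceil,\qquad b=\sqrt{128\,k\varepsilon}.$$
*There are a stopping time $\zeta\le\tau$ and a random vector $\widetilde X$, on an extension of $(\Omega,\mathcal F,P)$, with the following properties.*

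(a) *$E[\widetilde X\mid\mathcal F]=X_\zeta$, and $\langle X^i\rangle_\zeta\le\sigma^2+\varepsilon$ for all $i$.*

(b) *On the event $\{|A_\tau-\Sigma|\le\varepsilon\}$ we have $\zeta=\tau$ and $\widetilde X=X_\tau$.*

(c) *For every $m\in\mathbb R^N$ and every 1-Lipschitz $g$,*
$$|Eg(S_b(\widetilde X))-Eg(S_b(G))|\le4b,$$
$$|Eg(S_0(\widetilde X))-Eg(S_0(G))|\le(4+2\log N)\,b.$$

A classical method, used for example by Bolthausen (1982), smooths the test function at time $t$ with the unused covariance $\Sigma-A_t$. Here that matrix may have large negative eigenvalues. We split it into a positive semidefinite part and a part with small entries, and replace the heat operator of the second part by a Taylor polynomial. The splitting must be renewed many times, but each renewal costs only $2^{-k}b$.

*Proof. Step 1: construction.* Let $\mathcal K$ be the set of matrices $A\succeq0$ for which some $R\succeq0$ satisfies $|A+R-\Sigma|\le\varepsilon$. Such pairs $(A,R)$ form a compact convex set. Hence $\mathcal K$ is compact, and the admissible $R$ of least Frobenius norm is a Borel function $R(A)$ on $\mathcal K$. Moreover $0\in\mathcal K$, and $0\preceq A'\preceq A\in\mathcal K$ implies $A'\in\mathcal K$.

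With an independent standard normal vector $Z$, set
$$\zeta=\tau\wedge\inf\{t:A_t\notin\mathcal K\},\qquad \widetilde X=X_\zeta+R(A_\zeta)^{1/2}Z.$$
By continuity $A_\zeta\in\mathcal K$, which gives (a). If $|A_\tau-\Sigma|\le\varepsilon$, then $A_t\in\mathcal K$ for all $t\le\tau$ and $R(A_\tau)=0$. This gives (b).

*Step 2: a truncated heat operator.* Take $h$ from Lemma 2.3. For symmetric $D$ and $R\succeq0$, write
$$L_D=\tfrac12\sum_{i,j}D_{ij}\partial_i\partial_j,\qquad P_Rh(x)=Eh(x+R^{1/2}Z).$$
These operators commute, and for $j\ge1$
$$\sup|L_{D_1}\cdots L_{D_j}P_Rh|\le2^{-j}|D_1|\cdots|D_j|\,|h|_{2j}.$$
Since $(2j)!/j!\le(2j)^j$, the choice of $b$ gives
$$\frac{\varepsilon^j|h|_{2j}}{j!}\le b\left(\frac{32j\varepsilon}{b^2}\right)^j\le4^{-j}b,\qquad1\le j\le k.\tag{4}$$

Call $(R,D)$ a *splitting* of $R+D$ if $R\succeq0$ and $|D|\le2\varepsilon$. For a splitting, define
$$Q(x;R,D)=\sum_{j=0}^{k-1}\frac1{j!}L_D^jP_Rh(x).$$
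By (4),
$$|Q(x;R,D)-P_Rh(x)|\le b/3.\tag{5}$$

Now let $(R_0,D_0)$ and $(R_1,D_1)$ be two splittings of the same matrix. Their linear interpolation $(R_u,D_u)$ consists of splittings. Put $\Gamma=D_1-D_0=R_0-R_1$, so that $|\Gamma|\le4\varepsilon$. Gaussian interpolation gives $\frac d{du}P_{R_u}h=-L_\Gamma P_{R_u}h$. The derivative of $Q$ therefore telescopes:
$$\frac d{du}Q(x;R_u,D_u)=-\frac1{(k-1)!}L_\Gamma L_{D_u}^{k-1}P_{R_u}h(x).$$
Using (4) with $j=k$, we obtain
$$|Q(x;R_1,D_1)-Q(x;R_0,D_0)|\le2k\,4^{-k}b\le2^{-k}b.\tag{6}$$

*Step 3: following the martingale.* Put
$$\tau_l=\zeta\wedge\inf\{t:\operatorname{tr}A_t\ge l\varepsilon/2\},\qquad L=\lfloor2N(1+\sigma^2/\varepsilon)\rfloor+1.$$
Then $\tau_0=0$ and $L+1\le2^k$, and (a) gives $\tau_L=\zeta$. For $\tau_l\le t\le\tau_{l+1}$ define
$$R^l_t=R(A_{\tau_l})+\varepsilon I-(A_t-A_{\tau_l}),\qquad D^l=\Sigma-A_{\tau_l}-R(A_{\tau_l})-\varepsilon I.$$
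The matrix $A_t-A_{\tau_l}$ is positive semidefinite with trace at most $\varepsilon/2$. Hence $R^l_t\succeq\varepsilon I/2$, and $(R^l_t,D^l)$ is a splitting of $\Sigma-A_t$.

For positive definite $R$, the function $Q$ is smooth in $(x,R)$, and its derivative in $R$ in a direction $\Gamma$ is $L_\Gamma Q$. The matrix $D^l$ is $\mathcal F_{\tau_l}$-measurable. Thus the finite variation terms cancel in Itô's formula for $Q(X_t;R^l_t,D^l)$ on $[\tau_l,\tau_{l+1}]$. The remaining stochastic integral has mean zero, because $\nabla_xQ$ and $A_\zeta$ are bounded.

Start from the splitting $(\Sigma,0)$, for which $Q(0;\Sigma,0)=Eh(G)$. Change the splitting at each of $\tau_0,\dots,\tau_L$, ending with $(R(A_\zeta),\,\Sigma-A_\zeta-R(A_\zeta))$. The expectation of $Q$ is preserved between changes, and each change is bounded by (6). Since $E\,P_{R(A_\zeta)}h(X_\zeta)=Eh(\widetilde X)$, inequality (5) yields
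$$|Eh(\widetilde X)-Eh(G)|\le(L+1)2^{-k}b+b/3\le2b.$$
Replacing $h$ by $g\circ S_b$, and then $S_b$ by $S_0$, proves (c). □

**Lemma 2.5** *In Proposition 2.4 put $s^2=\sigma^2+\varepsilon$. Then*
$$E\Big(\sup_{t\le\zeta}S_0(X_t)-ES_0(G)\Big)_+\le3s+9b\log(2N).$$

*Proof.* Put $\mu=ES_0(G)$ and $a=\mu+b\log N$. For $x>0$ let
$$p(x)=P\Big(\sup_{t\le\zeta}S_0(X_t)>a+2x\Big).$$
The process $(S_0(X_{t\wedge\zeta})-a-x)_+$ is a uniformly integrable submartingale. Doob's inequality, Jensen's inequality with (a), and then (c) give
$$x\,p(x)\le E(S_b(\widetilde X)-a-x)_+\le E(S_0(G)-\mu-x)_++4b\le\frac{\sigma^2}{4x}+4b.$$
The last step uses (2) and $(y-x)_+\le y^2/4x$.

Since $\mu\ge\max_im_i$, Doob's inequality for the individual coordinates also gives $p(x)\le Ns^2/4x^2$. We use $p\le1$ on $(0,s)$, the first bound on $(s,2Ns)$, and the second bound beyond $2Ns$. This yields
$$\int_0^\infty p(x)\,dx\le s+s/4+4b\log(2N)+s/8.$$
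The expectation in the statement is at most $b\log N+2\int_0^\infty p(x)\,dx$. □

*Proof of Theorem 2.2.* Fix $\delta>0$. Choose a map $\pi:\Psi\to\Psi$ that takes at most $e^{H(\delta)}$ values and satisfies $\rho(\psi,\pi\psi)\le2\delta$. Put $\omega(x)=\sup_\psi|x^\psi-x^{\pi\psi}|$. By (1) and its Gaussian counterpart, Dudley's inequality,
$$E\sup_{t\le\tau}\omega(X_t)\mathbf 1_B+E\,\omega(G)\le C\kappa J(\delta).\tag{7}$$
Since $|S(x)-S(x\circ\pi)|\le2\omega(x)$, it suffices to treat $S(x\circ\pi)$. This functional is constant if $H(\delta)=0$, so assume that $H(\delta)\ge\log2$.

We have $S(x\circ\pi)=S_0(\bar x)$. Here $\bar x$ lists the differences $x^a-x^{a'}$ for $(a,a')\in(\pi\times\pi)(T)$, and the shift attached to $(a,a')$ is the supremum of $m$ over its preimage in $T$. The dimension of $\bar x$ is at most $e^{2H(\delta)}$.

By polarization, each entry of $\langle\bar X\rangle$ is half a signed sum of four brackets $\langle X^\psi-X^\phi\rangle$, and the same formula holds for the covariance of $\bar G$. Consequently
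$$|\langle\bar X\rangle_\tau-\operatorname{Cov}\bar G|\le2\varepsilon\quad\text{on }B.$$
The standard deviations of the coordinates of $\bar G$ are at most $\min\{\sigma_T+4\kappa\delta,\ \kappa\operatorname{diam}\Psi\}$.

Apply Proposition 2.4 to $\bar X$ and $\bar G$ with tolerance $2\varepsilon$. For $g\ge0$, parts (b) and (c) give
$$Eg(S_0(\bar X_\tau))\mathbf 1_B\le Eg(S_0(\widetilde X))\le Eg(S_0(\bar G))+CH(\delta)\,b,$$
where
$$b^2\le C\varepsilon\left\{H(\delta)+\log\left(1+\kappa^2\operatorname{diam}(\Psi)^2/\varepsilon\right)\right\}.$$
Adding (7) and optimizing over $\delta$ proves the first claim of (i). For the second, apply the first to $(a\pm g)_+$ and let $a\to\infty$.

Part (ii) follows in the same way from Lemma 2.5, because $\zeta=\tau$ on $B$ and $\delta\le CJ(\delta)$. □

The finite-dimensional statement also gives a central limit theorem in which the dimension may grow exponentially in a power of $1/\varepsilon$.

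**Corollary 2.6** *Let $X^n$ be continuous local martingales in $\mathbb R^{N_n}$, $N_n\ge2$, starting at zero, and let $\tau_n$ be finite stopping times. Let $G^n$ be centered Gaussian with covariance $\Sigma^n$, whose diagonal entries lie in a fixed compact subset of $(0,\infty)$. If*
$$(\log N_n)^4\,|\langle X^n\rangle_{\tau_n}-\Sigma^n|\to0\quad\text{in probability},$$
*then $\sup_{y\in\mathbb R^{N_n}}|P(X^n_{\tau_n}\le y)-P(G^n\le y)|\to0$.*

*Proof.* Choose $\varepsilon_n=o(\log^{-4}N_n)$ such that the event in (b) has probability tending to one. The last bound in (c), say $e_n$, then satisfies $e_n\sqrt{\log N_n}\to0$.

Take $m=-y$. Nazarov's inequality (Chernozhukov, Chetverikov and Kato (2017)) states that $S_0(G^n)$ falls in a given interval of length $u$ with probability at most $u(\sqrt{2\log N_n}+2)/\min_i(\Sigma^n_{ii})^{1/2}$. Approximate $\mathbf 1_{(-\infty,0]}$ from above and below by ramps of width $u$. The difference of probabilities is then at most $e_n/u+O(u\sqrt{\log N_n})+o(1)$, uniformly in $y$. Now take $u^2=e_n/\sqrt{\log N_n}$. □

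*Remark.* Apart from the factor involving $\log(\sigma^2/\varepsilon)$, the error for the maximum in Proposition 2.4 is of order $\sqrt\varepsilon\,(\log N)^{3/2}$. Independent Wiener processes with $\tau=\varepsilon$ and $\Sigma=0$ show that order $\sqrt\varepsilon\,(\log N)^{1/2}$ is unavoidable. Thus the power of $\varepsilon$ is sharp, while the best power of $\log N$ remains open.

## 3 Exact rate of convergence of M-estimators

We return to the model of Section 1, with $\Theta$ countable. Put
$$\Delta(\theta)=M(\theta_0)-M(\theta),\qquad G(\theta)=\int_0^1\{\alpha(t;\theta)-\alpha(t;\theta_0)\}\,dW_t,$$
and let $\rho_\alpha(\theta,\vartheta)=\|\alpha(\theta)-\alpha(\vartheta)\|_{L^2}$. We assume that $E\sup_\Theta G<\infty$. For a consistent estimator one may first replace $\Theta$ by a neighborhood of $\theta_0$.

We consider criteria of the form
$$M^n(\theta)-M^n(\theta_0)=-\Delta(\theta)+n^{-1/2}\xi(\theta).\tag{8}$$
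*White noise* means $\xi=G$. *Martingale noise* means $\xi(\theta)=X^\theta_\tau-X^{\theta_0}_\tau$, where $X$ is a family of continuous local martingales starting at zero. Both $X$ and $\tau$ may depend on $n$.

Define
$$U(\delta)=\sup_{\Delta(\theta)\le\delta}G(\theta),\qquad w(\delta)=EU(\delta),\qquad r(\delta)=\sup_{\Delta(\theta)\le\delta}\rho_\alpha(\theta,\theta_0),$$
and, for $s>0$,
$$F(s)=\sup_{\delta\ge0}\{w(\delta)-s\delta\},\qquad\delta^*(s)=-F'_+(s).$$
The function $F$ is convex and non-increasing. Hence $\delta^*$ is non-negative and non-increasing, and
$$F(s)\ge F(u)-(s-u)\,\delta^*(u)\qquad\text{for all }s,u>0.\tag{9}$$
Where $F$ is differentiable, any maximizer of $w(\delta)-s\delta$ equals $\delta^*(s)$. For least squares on a convex set, $\sqrt{2\delta^*(\sqrt n)}$ is the radius identified by Chatterjee (2014).

**Theorem 3.1** *Let $s=\sqrt n$, $0<\lambda\le1/2$ and $0\le\gamma<1$. Choose a positive $\bar\delta\ge\delta^*(s/4)$ and $\ell\ge1$ such that*
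$$r(t\bar\delta)\le t^\gamma s\bar\delta/\ell\qquad\text{for all }t\ge1.\tag{10}$$
*There is a random variable $\Xi$ such that, whenever $M^n(\hat\theta_n)\ge\sup_\Theta M^n-a$,*
$$\delta^*((1+\lambda)s)-\frac{a+\Xi}\lambda\ \le\ \Delta(\hat\theta_n)\ \le\ \delta^*((1-\lambda)s)+\frac{a+\Xi}\lambda .$$

(i) *For white noise, $E\,\Xi\le C_\gamma\bar\delta\sqrt{\log(2\ell)}/\ell$.*

(ii) *For martingale noise in the setting of Theorem 2.2, with $\Psi=\Theta$,*
$$E\,\Xi\mathbf 1_B\le C_\gamma\bar\delta\sqrt{\log(2\ell)}/\ell+Cn^{-1/2}\mathcal E(\kappa,\varepsilon).$$

Part (i) involves no entropy. Condition (10) concerns only radii, and it holds with $\ell=1$ for all large $\bar\delta$.

**Lemma 3.2** *Let $V(u)=\sup_\Theta(G-u\Delta)$ and $v=s\bar\delta/\ell$. Under the hypotheses of Theorem 3.1,*
$$E|V(u)-F(u)|\le C_\gamma v\sqrt{\log(2\ell)}\qquad\text{for }s/2\le u\le2s.$$

*Proof.* By (9), $F(u-s/4)\le F(u)+s\bar\delta/4$. It follows that
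$$w(\delta)-u\delta\le F(u)-\tfrac s4(\delta-\bar\delta)_+\qquad\text{for all }\delta\ge0.\tag{11}$$
Let $Z_j=(U-w)(j\bar\delta/\ell)$ for $j\ge1$. Rounding $\Delta(\theta)$ up to a positive multiple of $\bar\delta/\ell$ and using (11), we get
$$V(u)-F(u)\le2v+\sup_{j\ge1}\{Z_j-v(j-\ell)_+/4\}.$$
By (2) and (10), $Z_j$ has a Gaussian upper tail with parameter $v\max(1,j/\ell)^\gamma$. The indices $j\le2\ell$ therefore contribute at most $Cv\sqrt{\log(2\ell)}$ to the expected positive part. The other indices contribute at most
$$\sum_{j>2\ell}E(Z_j-vj/8)_+\le v\sum_{j\ge1}\int_{j/8}^\infty e^{-x^2/(2j^{2\gamma})}dx\le C_\gamma v.$$

For the lower bound, choose $\delta$ with $w(\delta)-u\delta\ge F(u)-v/4$. Then (11) forces $\delta\le2\bar\delta$. Hence
$$V(u)-F(u)\ge(U-w)(\delta)-v/4,$$
and $E|(U-w)(\delta)|\le2v$ by (2). □

*Proof of Theorem 3.1.* Let $V_\xi(u)=\sup_\Theta(\xi-u\Delta)$. Evaluating at $\hat\theta_n$ gives
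$$V_\xi(u)\ge V_\xi(s)-sa+(s-u)\Delta(\hat\theta_n).$$
Combining this with (9), we obtain
$$(s-u)\{\Delta(\hat\theta_n)-\delta^*(u)\}\le sa+|V_\xi(u)-F(u)|+|V_\xi(s)-F(s)|.$$
The choices $u=(1\pm\lambda)s$ give the two bounds, with
$$\Xi=s^{-1}\sum_{u\in\{s,\,(1-\lambda)s,\,(1+\lambda)s\}}|V_\xi(u)-F(u)|.$$
Part (i) now follows from Lemma 3.2. For (ii), apply in addition Theorem 2.2(i) with $T=\Theta\times\{\theta_0\}$, $m=-u\Delta$ and $g=|\cdot-F(u)|$. □

**Corollary 3.3** *Suppose that $w(\delta)\sim c\delta^q$ and $r(\delta)=o(\delta^q)$ as $\delta\downarrow0$, where $c>0$ and $0<q<1$. Put $\delta_n=(cq/\sqrt n)^{1/(1-q)}$. For white noise, every estimator with $M^n(\hat\theta_n)\ge\sup M^n-o_P(\delta_n)$ satisfies*
$$\Delta(\hat\theta_n)/\delta_n\to1\quad\text{in probability}.$$
*The same holds for martingale noise if $P(B_n)\to1$ and $\mathcal E(\kappa_n,\varepsilon_n)=o(\sqrt n\,\delta_n)$.*

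*Proof.* Since $w$ is bounded, only $\delta=O(1/s)$ contributes to $F(s)$. Thus $F(s)\sim\sup_\delta(c\delta^q-s\delta)$ as $s\to\infty$. Taking difference quotients and using convexity, we get $\delta^*(s)\sim(cq/s)^{1/(1-q)}$.

Take $\bar\delta=\delta^*(s/4)$ and $\gamma\in(q,1)$. Then $s\bar\delta$ is of order $\bar\delta^q$. The function $r(\delta)/\delta^q$ is bounded and tends to zero at the origin, so (10) holds with $\ell=\ell_n\to\infty$. Apply Theorem 3.1 with $\lambda$ fixed, and then let $\lambda\downarrow0$. □

We now characterize rates without assuming exact asymptotics for $w$. Recall that
$$\gamma_2(T,\rho)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/2}\rho(t,T_j),$$
where the infimum is over subsets $T_j$ of $T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. We use two results from Talagrand (2021, Chapter 2).

* The expected supremum of a centered Gaussian process is equivalent, up to universal constants, to $\gamma_2$ in its canonical metric.
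* If $P(|\xi_t-\xi_{t'}|>x)\le2\exp(-x^2/2\rho(t,t')^2)$ for all $t,t'$ and $x>0$, then $E\sup_t(\xi_t-\xi_{t_0})\le C\gamma_2(T,\rho)$.

**Theorem 3.4** *Let $\varphi:(0,\infty)\to(0,\infty)$ be such that $\delta^{-\gamma}\varphi(\delta)$ is non-increasing and $\delta^{-\gamma'}\varphi(\delta)$ is non-decreasing, where $0<\gamma'\le\gamma<1$. Define $\delta_n$ by $\varphi(\delta_n)=\sqrt n\,\delta_n$. Assume that $r=O(\varphi)$ and $w(0+)=0$. Then the following are equivalent.*

(i) *$\sup_{\delta>0}\gamma_2(\{\Delta\le\delta\},\rho_\alpha)/\varphi(\delta)<\infty$.*

(ii) *For white noise, and for every martingale noise with $\|X\|_{\rho_\alpha,\tau}=O_P(1)$, every estimator with $M^n(\hat\theta_n)\ge M^n(\theta_0)-O_P(\delta_n)$ satisfies $\Delta(\hat\theta_n)=O_P(\delta_n)$. Here $0/0=0$ in the modulus.*

(iii) *For white noise there is $K\ge1$ such that*
$$\liminf_{n\to\infty}P\Big(\sup_{\Delta\le K\delta_n}M^n\ge\sup_\Theta M^n-K\delta_n\Big)>0.$$

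*Proof.* (i) ⇒ (ii). Fix $\kappa$ and a finite subset of $\{\Delta\le\delta\}$ containing $\theta_0$. Stop the corresponding martingales when one of the brackets $\langle X^\theta-X^\vartheta\rangle$ first exceeds $\kappa^2\rho_\alpha(\theta,\vartheta)^2$. The stopped increments are sub-Gaussian for $\kappa\rho_\alpha$. By the chaining bound, (i) and monotone convergence,
$$E\sup_{\Delta\le\delta}\xi\;\mathbf 1_{\{\|X\|_{\rho_\alpha,\tau}\le\kappa\}}\le C_1\kappa\,\varphi(\delta).$$

Suppose that $M^n(\hat\theta_n)\ge M^n(\theta_0)-K\delta_n$ and $2^{j-1}\delta_n<\Delta(\hat\theta_n)\le2^j\delta_n$, with $2^{j-2}\ge K$. Then
$$\sup_{\Delta\le2^j\delta_n}\xi\ge2^{j-2}\sqrt n\,\delta_n.$$
By Markov's inequality, the probability that this happens while the modulus is at most $\kappa$ is at most $4C_1\kappa\,2^{-j(1-\gamma)}$. These bounds are summable in $j$, uniformly in $n$, and (ii) follows.

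(ii) ⇒ (iii). Apply (ii) to an estimator that maximizes $M^n$ up to $\delta_n$.

(iii) ⇒ (i). Put $x_j=K\delta_{4^j}$. The conditions on $\varphi$ imply
$$2\le x_{j-1}/x_j\le2^{1/(1-\gamma)}.$$
For $n=4^j$, the event in (iii) gives $U(x_j)\ge U(x_{j-1})-2^jx_{j-1}-2^jx_j$. Hence, for some $c>0$ and all large $j$,
$$P\big(U(x_{j-1})-U(x_j)\le4K\varphi(x_{j-1})\big)\ge c.$$
By (2), the standard deviation of $U(x_{j-1})-U(x_j)$ is at most $2r(x_{j-1})$. Chebyshev's inequality therefore gives
$$w(x_{j-1})-w(x_j)\le4K\varphi(x_{j-1})+2c^{-1/2}r(x_{j-1})\le C_2\,\varphi(x_{j-1}).$$
Since $w(0+)=0$ and $\varphi(x_{j+1})\le2^{-\gamma'}\varphi(x_j)$, summation yields $w(x_j)\le C_3\varphi(x_j)$ for large $j$.

The ratios $x_{j-1}/x_j$ are bounded, and $w$ is non-decreasing and bounded. Thus $w=O(\varphi)$ on $(0,\infty)$. The Gaussian lower bound in terms of $\gamma_2$ now gives (i). □

Nishiyama's curvature condition is $\Delta\ge c\,d(\cdot,\theta_0)^p$ for a metric $d$. Together with his entropy and diameter conditions, it implies (i) by Dudley's bound, with his modulus evaluated at a multiple of $\delta^{1/p}$. The implication (i) ⇒ (ii) does not use $\gamma'$, so it recovers his rate. If $\Delta$ is of exact order $d(\cdot,\theta_0)^p$, the theorem gives a necessary and sufficient condition for the rate $\delta_n^{1/p}$ in the metric $d$.

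The converse has a further consequence. Suppose that the exact white noise maximizer attains the rate with probability bounded away from zero. Then all approximate maximizers attain it, on every subset of $\Theta$ containing $\theta_0$ and under every martingale noise with bounded modulus.

## 4 Examples: non-parametric MLE

### 4.1 Adaptive designs

Let $Z^n$ be a predictable process with values in $[0,1]^d$, and suppose that
$$dY^n_t=\theta_0(Z^n_t)\,dt+n^{-1/2}dW_t.$$
Let $\Theta\ni\theta_0$ be any countable subset of a Hölder ball of smoothness $a>d/2$, and let $\rho$ be the supremum metric. Then $H(\delta)=O(\delta^{-v})$ with $v=d/a$ (van der Vaart and Wellner (1996), Theorem 2.7.1).

The martingales $X^\theta=\int\theta(Z^n_t)\,dW_t$ have modulus at most one. Let $\nu_n$ be the occupation measure of $Z^n$, and let $G$ be the isonormal process of a fixed probability measure $\nu$. Then
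$$[X:G]_1=\sup_{\theta,\vartheta}\left|\int(\theta-\vartheta)^2\,d(\nu_n-\nu)\right|.$$
On the event where this is at most $\varepsilon$, the normalized log-likelihood ratio differs from (8) by at most $\varepsilon/2$, with $\Delta(\theta)=\frac12\|\theta-\theta_0\|^2_{L^2(\nu)}$. A maximum likelihood estimator therefore maximizes (8) up to $\varepsilon$.

By Theorem 3.1 and (3), its error lies near the same interval as in the white noise model. For fixed $\lambda$, the additional term is of order
$$\varepsilon+n^{-1/2}\varepsilon^{(2-v)/(4+4v)}.$$
No mixing or Markov property of the design is needed, and $\Theta$ need not be convex.

### 4.2 A divergent entropy integral

Let $(e_j)$ be orthonormal in $L^2[0,1]$. Consider maximum likelihood in white noise at $\theta_0=0$, over
$$\Theta=\{t\,(e_1+(\log j)^{-1/2}e_j):t\in\mathbb Q\cap[0,1],\ j\ge2\}.$$
Every ball about $\theta_0$ has entropy at least of order $u^{-2}$ at small radii $u$. Its entropy integral is infinite, so Nishiyama's condition fails for every modulus.

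On the other hand, $E\sup_j|Z_j|/\sqrt{\log j}<\infty$ for standard normal variables $Z_j$. Hence $w(\delta)$ and $r(\delta)$ are both $O(\sqrt\delta)$, and Theorem 3.4 gives $\|\hat\theta_n\|_{L^2}=O_P(n^{-1/2})$. Thus $\gamma_2$ cannot be replaced by the entropy integral in that equivalence.

## Appendix: Proof of Lemma 2.3

By scaling we may take $b=1$. Let $g_1(u)=Eg(u+Z)$ with $Z$ standard normal, and put $h=g_1\circ S_1$. Then $|h-g\circ S_1|\le1$. In terms of Hermite polynomials,
$$g_1^{(l)}(u)=E\,g'(u+Z)\,\mathrm{He}_{l-1}(Z),$$
so $|g_1^{(l)}|\le\sqrt{(l-1)!}\le l!$ for $l\ge1$.

For a formal power series in $z\in\mathbb R^N$, define
$$\Big\|\sum_\nu c_\nu z^\nu\Big\|=\sum_\nu|c_\nu|\,4^{-|\nu|}.$$
This norm is submultiplicative. Fix $x$, and let $p$ be the probability vector proportional to $(e^{x_i+m_i})_i$. Then
$$S_1(x+z)-S_1(x)=\log\Big(1+\sum_ip_i(e^{z_i}-1)\Big).$$
The inner sum has norm $e^{1/4}-1$. The whole series therefore has norm at most $-\log(2-e^{1/4})<1/2$.

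Composing with the Taylor series of $g_1$, we get
$$\|h(x+\cdot)-h(x)\|\le\sum_{l\ge1}2^{-l}=1.$$
The terms of degree $j$ contribute exactly
$$\frac{4^{-j}}{j!}\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}h(x)|$$
to this norm. Hence $|h|_j\le j!\,4^j$. □

## References

[1] Belloni, A. and Oliveira, R.I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

[2] Block, A., Dagan, Y. and Rakhlin, A. (2021). Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729.

[3] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** 672–688.

[4] Cattaneo, M.D., Masini, R.P. and Underwood, W.G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.* **53**.

[5] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

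[6] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* **162** 47–70.

[8] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[9] Cox, S. and van Winden, J. (2024). Sharp supremum and Hölder bounds for stochastic integrals indexed by a parameter. arXiv:2409.13615.

[10] Griffiths, R.B. (1964). A proof that the free energy of a spin system is extensive. *J. Math. Phys.* **5** 1215–1222.

[11] Kojevnikov, D. and Song, K. (2022). A Berry–Esseen bound for vector-valued martingales. *Statist. Probab. Lett.* **186**.

[12] Nishiyama, Y. (1999). A maximal inequality for continuous martingales and M-estimation in a Gaussian white noise model. *Ann. Statist.* **27** 675–696. Theorem numbers refer to the preprint of August 1997.

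[13] Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* **124**. arXiv:1306.2430.

[14] Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

[15] Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.

[16] van de Geer, S. and Wainwright, M.J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* **79** 159–200.

[17] van der Vaart, A.W. and van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions. *Ann. Probab.* **33** 1422–1451.

[18] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[19] Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
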